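# Impact of Discrimination Penalties on Long-Run Equality in Finite Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a myopic institution is fined for disparity in its selections, an infinite population can have both equal and unequal stationary states. A finite population eventually forgets where it started. We ask which of these states it then occupies, and how long the forgetting takes. We answer both questions for gradual dynamics in which selection has the same effect at every level, in the limit of small steps, for any convex penalty and any number of groups. The long-run law is a Gibbs distribution whose energy is proportional to the institution's profit. If selection helps individuals, equality prevails. If it demotivates them, there can be a critical fine above which identical groups spend almost all of their time apart, and no larger fine reunites them. We compute this fine, characterize the populations that are immune, and determine the mixing time up to a polynomial factor.

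## 1 Introduction

Rules for algorithmic selection are meant to stay in force for many rounds, during which the decisions change the people who receive them. A regulator therefore needs to know what kind of population a rule will produce.

Montaseri and Gohari (2024) study an institution that maximizes its utility minus a penalty on its departure from demographic parity. All groups respond to decisions in the same way, and without a penalty their qualifications equalize. With a penalty, equality remains stationary, but unequal stationary states can appear beside it. Their population is infinite, so the outcome depends on the initial condition. In particular, groups that start equal stay equal.

A population of $N$ people is instead an ergodic Markov chain, whose long-run law does not depend on the start. This raises a question that the infinite model cannot answer: *when equal and unequal stationary states coexist, in which of them does a finite population spend its time?*

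First, we find the long-run law exactly in the small-step limit of gradual dynamics. The optimal decisions are the gradient of the institution's profit with respect to the qualifications, and this makes the population a reversible process.

Next, we reduce the choice among stationary states to the minimization of an explicit function of one threshold per group. This gives a necessary and sufficient condition for a penalty to divide the population. The division can happen even if the groups start equal, and it can be invisible in the selection rates. With many small groups, a strong penalty can sort them into two castes.

Finally, we show that the same function gives the exponential growth rate of the mixing time, and we solve an example in closed form.

## 2 Problem Formulation in the Finite Case

There are $M\ge2$ groups with fixed rational shares $p_c>0$. The population size $N$ ranges over the integers for which every $Np_c$ is an integer. Individual $i$ belongs to group $c(i)$ and has a qualification $y_i\in I=[a,b]$, where $a<0<b$.

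Let $m=(m_c)$ be the qualification distributions of the groups. A policy consists of selection probabilities $d_c:I\to[0,1]$. Its selection rates are $\sigma_c=\int d_c\,dm_c$, and its disparity is $\Delta=\max_c\sigma_c-\min_c\sigma_c$. In each round the institution attains

$$\mathsf{Profit}(m)=\max_{d}\ \sum_c p_c\int y\,d_c(y)\,m_c(dy)-\lambda g(\Delta).\tag{1}$$

Here $\lambda\ge0$, and $g$ is continuous, convex and non-decreasing with $g(0)=0$. For $M=2$ this is the objective of Montaseri and Gohari. We apply it to the empirical distributions of a configuration $\mathbf y\in I^N$. The total profit is then $N$ times (1):

$$\Pi(\mathbf y)=\max_{\mathbf d\in[0,1]^N}\ \sum_i d_iy_i-N\lambda g(\Delta(\mathbf d)).\tag{2}$$

Ties may be broken by any rule that depends on the current configuration.

Qualifications change gradually, on the levels $a+\frac h2,a+\frac{3h}2,\dots,b-\frac h2$, where $(b-a)/h$ is a large integer. Given the policy, individuals are selected independently. An individual with decision $D\in\{0,1\}$ then moves independently, with

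$$q(y\pm h\mid y,D)=\tfrac14\exp\!\Big(\pm\tfrac h2\big(v(y)+\xi D\big)\Big).\tag{3}$$

Otherwise she stays in place, and moves out of $I$ are suppressed.

The baseline drift $v$ is any continuous function. We encode it by the probability density $\rho$ on $I$ with $\rho'/\rho=v$, which is the limiting long-run law of a person who is never selected. Our structural assumption is that selection multiplies the odds of rising against falling by the same factor $e^{\xi h}$ at every level. The case $\xi\ge0$ satisfies the hypotheses of Theorem 6 of Montaseri and Gohari. The case $\xi<0$ is the "lack of motivation" of Zhang et al. (2020).

We let $h\to0$ first, and then study large $N$.

### 2.1 A reduction to thresholds

Define

$$\mathcal K=\Big\{\mathbf k\in I^M:\sum_cp_ck_c=0\Big\},\qquad \mu(\mathbf k)=\sum_cp_c(k_c)_+,\qquad G(\mu)=\max_{0\le x\le1}\big(\mu x-\lambda g(x)\big),$$

$$\phi_{\mathbf k}(m)=\sum_cp_c\int(y-k_c)_+\,m_c(dy)+G(\mu(\mathbf k)).$$

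The function $G$ is convex, non-decreasing and 1-Lipschitz, with $G(0)=0$. Hence $\phi_{\mathbf k}$ is convex in $\mathbf k$. We write $\phi_{\mathbf k}(\mathbf y)$ for its value at the empirical distributions of $\mathbf y$.

**Lemma 1.** *We have $\mathsf{Profit}(m)=\min_{\mathbf k\in\mathcal K}\phi_{\mathbf k}(m)$. If $\mathbf k$ is a minimizer, then every optimal policy selects $m_c$-almost every $y>k_c$ and rejects $m_c$-almost every $y<k_c$.*

Appendix A.1 contains the proof.

### 2.2 Related Work

The closest work is Montaseri and Gohari (2024), from which we take the objective and the gradual dynamics. They exhibit an unequal stationary state created by a penalty, and they exclude such states when change is gradual and selection helps. Mozannar et al. (2019) and Zhang et al. (2020) study hard constraints, also in infinite populations.

Unequal equilibria under a parity rule go back to Coate and Loury (1993). So do the description of such a rule by a shadow price, which underlies Lemma 1, and the idea that a selection rate decreasing in the threshold excludes these equilibria. Pokharel et al. (2025) study finite populations under meritocratic selection. In their symmetric model the groups reach parity on average, and chance disparities shrink as the population grows. We find that a penalty can sustain a gap that does not shrink, although the dynamics treat all groups alike.

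Choosing among equilibria by a stationary law is the approach of Foster and Young (1990), and Blume (1993) used Gibbs measures for this purpose. Reversibility is known for diffusions with rank-dependent drifts (Pal and Pitman, 2008). Conger et al. (2023) use an envelope argument to obtain a gradient flow for a population facing a best-responding algorithm, under convexity assumptions that make the steady state unique. Our mixing bounds adapt the critical depth of Holley and Stroock (1988), the path method of Jerrum and Sinclair (1989), and the balanced random orderings of Morris and Sinclair (2004).

## 3 Long-Run Law of the Population

The function $\Pi$ is convex. At almost every $\mathbf y$ it is differentiable, and the unique maximizer in (2) is $\mathbf d(\mathbf y)=\nabla\Pi(\mathbf y)$.

**Theorem 1.** *Fix $N$ and let each round last $h^2/4$ units of time. As $h\to0$, with convergent initial conditions, the population converges in law to the diffusion*

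$$dY_i=\big(v(Y_i)+\xi\,d_i(\mathbf Y)\big)\,dt+\sqrt2\,dB_i,\tag{4}$$

*reflected at $a$ and $b$. This diffusion is reversible, and its unique stationary law has density*

$$\nu_N(\mathbf y)\ \propto\ e^{\xi\Pi(\mathbf y)}\prod_{i=1}^N\rho(y_i).\tag{5}$$

*The stationary laws of the chains (3) converge weakly to $\nu_N$.*

The proof is in Appendix A.2.

**Remark 1.** Call $\sum_i(y_i)_+-\Pi(\mathbf y)\ge0$ the *burden* of the regulation. It is the fine plus the forgone utility. By (5), regulation reweights the unregulated law by $e^{-\xi\cdot\text{burden}}$. When selection demotivates, the population is therefore drawn toward the configurations in which the regulation is most costly.

**Remark 2.** Montaseri and Gohari observe that profit can rise or fall over time. Let $\mathcal L_t$ be the law of (4) at time $t$. Relative entropy to $\nu_N$ never increases, so $\xi\,\mathbf E\,\Pi(\mathbf Y_t)-D_{\mathrm{KL}}(\mathcal L_t\,\|\,\rho^{\otimes N})$ never decreases, for either sign of $\xi$.

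## 4 Divisiveness of the Discrimination Penalty

A person who always faces the threshold $k\in I$ has the following long-run density and selection rate:

$$\pi_k(y)=\frac{\rho(y)e^{\xi(y-k)_+}}{Z(k)},\qquad s(k)=\int_k^b\pi_k(y)\,dy.$$

Here $Z(k)$ is the normalizing constant. In our limit, the stationary states of the infinite population take the following form.

**Definition 1.** A vector $\mathbf k\in\mathcal K$ is a *stationary state* if the policy with thresholds $k_c$ is optimal for the distributions $(\pi_{k_c})$.

The vector $\mathbf 0$ is always stationary, and it is the only stationary state in which all groups have the same distribution. To compare states, put

$$L(k)=\int_0^ks(x)\,dx,\qquad H(\mathbf k)=\sum_cp_cL(k_c),\qquad W(\mathbf k)=G(\mu(\mathbf k))-H(\mathbf k).$$

The penalty enters $W$ only through $G$, and the dynamics enter only through $H$.

**Theorem 2.** *Let $\mathcal K^*=\{\mathbf 0\}$ if $\xi\ge0$, and let $\mathcal K^*$ be the set of minimizers of $W$ on $\mathcal K$ if $\xi<0$. Every element of $\mathcal K^*$ is a stationary state.*

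*For each $\varepsilon>0$ there is $\gamma>0$ such that, for all large $N$, the following event has $\nu_N$-probability at least $1-e^{-\gamma N}$. For some $\mathbf k\in\mathcal K^*$, the empirical distribution function of every group $c$ is uniformly within $\varepsilon$ of that of $\pi_{k_c}$, and its selection rate is within $\varepsilon$ of $s(k_c)$.*

We can now say exactly when a penalty destroys equality.

**Definition 2.** A penalty $\lambda g$ is *divisive* if there are $\varepsilon,\gamma>0$ such that, for all large $N$, the mean qualifications of some two groups differ by more than $\varepsilon$ with $\nu_N$-probability at least $1-e^{-\gamma N}$.

By ergodicity, a divisive penalty keeps the groups apart for all but an exponentially small fraction of the time, even if they start out identical.

**Theorem 3.** *A penalty is divisive if and only if $\xi<0$ and $\min_{\mathcal K}W<0$. When $\xi<0$, the following also hold.*

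1. *Any penalty that is pointwise at least as large as a divisive one is divisive. For each $g$ there is $\lambda_d\in[0,\infty]$ such that $\lambda g$ is divisive exactly when $\lambda>\lambda_d$.*
2. *For $g(x)=x$, we have $\lambda_d=\inf\{\mu(\mathbf k):\mathbf k\in\mathcal K,\ H(\mathbf k)>0\}$.*
3. *Let $\Delta^*=\max\{x\in[0,1]:g(x)=0\}$ be the disparity that goes unfined. Then $\lambda_d=\infty$ if and only if $H(\mathbf k)\le\Delta^*\mu(\mathbf k)$ for all $\mathbf k\in\mathcal K$.*

Theorems 2 and 3 are proved in Appendix A.3.

**Remark 3.** In Example 1 of Montaseri and Gohari, selection disparity persists under an intermediate fine and vanishes under a large one. Part 1 shows that, in our setting, a larger fine never removes the gap in qualifications. Part 3 gives the smallest tolerance that makes fines of every size safe.

### 4.1 Populations that cannot be divided

Demotivation alone does not suffice for division. Let $R$ be the distribution function of $\rho$. Subtracting a constant from all qualifications amounts to changing the institution's cost of selecting a person.

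**Theorem 4.** *If $\xi\ge0$, or if $\log R$ is concave on $(a,b]$, then $\mathbf 0$ is the only stationary state, for all group shares and all penalties. In particular, no penalty is divisive.*

*Conversely, suppose that $\log R$ is not concave. Then, after a suitable constant is subtracted from all qualifications, some linear penalty is divisive for two groups of equal size and all sufficiently negative $\xi$.*

### 4.2 Many groups

For $g(x)=x$ and $\lambda\ge b-a$, the term $G(\mu(\mathbf k))$ vanishes on $\mathcal K$. Minimizing $W$ then becomes the common tangent construction familiar from phase coexistence.

**Theorem 5.** *Let $\xi<0$, $g(x)=x$ and $\lambda\ge b-a$. Suppose that an affine function $\ell\ge L$ on $I$ touches $L$ at exactly two points $k^-<0<k^+$, and put $\theta=-k^-/(k^+-k^-)$.*

*For every $\varepsilon>0$ there is $\delta>0$ with the following property. If all $p_c\le\delta$ and $\mathbf k\in\mathcal K^*$, then the groups with $|k_c-k^+|<\varepsilon$ have total share at least $\theta-\varepsilon$, and those with $|k_c-k^-|<\varepsilon$ have total share at least $1-\theta-\varepsilon$.*

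Thus many small groups settle into two castes of determined sizes. Theorems 4 and 5 are proved in Appendix A.4.

## 5 Time to Reach the Long Run

Let $t_N$ be the least time at which the law of (4) is within total variation distance $1/4$ of $\nu_N$, from every initial configuration.

For $\xi<0$, let $\Lambda(\mathbf k,\mathbf k')$ be the infimum, over continuous paths in $\mathcal K$ from $\mathbf k$ to $\mathbf k'$, of the maximum of $W$ on the path. Define

$$\Gamma=\sup_{\mathbf k,\mathbf k'\in\mathcal K}\Big(\Lambda(\mathbf k,\mathbf k')-\max\{W(\mathbf k),W(\mathbf k')\}\Big).$$

For $\xi\ge0$, set $\Gamma=0$. With two groups $\mathcal K$ is an interval, so $\Gamma$ can be read from the graph of $W$.

**Theorem 6.** *There is a constant $C$, independent of $N$, such that for all large $N$*

$$N^{-C}e^{|\xi|\Gamma N}\le t_N\le N^{C}e^{|\xi|\Gamma N}.$$

*If $\mathbf 0$ is the only stationary state, then $\Gamma=0$.*

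The proof is in Appendix A.5.

## 6 An Example

Take $I=[-1,1]$, $\xi=-1$, $g(x)=x$, and two groups of equal size. Appendix A.6 constructs a smooth positive density $\rho$ for which

$$s(k)=\tfrac12-\tfrac1{16}\,k\,(9k^2-1)(2k^2-1).\tag{6}$$

Writing $\mathbf k=(k,-k)$, we obtain

$$W(k)=\big(\tfrac{|k|}2-\lambda\big)_++\tfrac3{16}\,k^2\big(k^2-\tfrac14\big)\big(k^2-\tfrac23\big).$$

For $k>0$, the derivative is $\frac12-s(k)$ below $2\lambda$ and $1-s(k)>0$ above $2\lambda$. Put $k_\lambda=\min\{2\lambda,1/\sqrt2\}$. There are three regimes.

| Fine | Local minima of $W$ | Long-run states | $\Gamma$ |
|---|---|---|---|
| $\lambda\le\frac16$ | $0$ | $0$ | $0$ |
| $\frac16<\lambda<\frac14$ | $0,\ \pm k_\lambda$ | $0$ | $W(\frac13)-W(k_\lambda)$ |
| $\lambda>\frac14$ | $0,\ \pm k_\lambda$ | $\pm k_\lambda$ | $W(\frac13)-W(k_\lambda)$ |

In the middle regime, unequal stationary states exist, but a finite population spends almost none of its time in them. Above $\lambda_d=\frac14$ it spends almost all of its time in them, although equality remains a strict local minimum of $W$. The long-run threshold jumps from $0$ to $\pm\frac12$ at $\lambda_d$.

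For $\lambda\ge1/(2\sqrt2)$, both selection rates tend to $s(\pm1/\sqrt2)=\frac12$, so an audit would report parity. Yet the median qualifications of the two groups tend to $1/\sqrt2$ and $-1/\sqrt2$. Without the penalty, both medians tend to $0$.

Theorem 5 also applies to this density, with $\ell(k)=\frac k2+\frac1{256}$ and two castes of equal size.

## 7 Conclusion

In a finite population, the initial condition does not decide whether a penalty leads to equality. For the dynamics studied here, the outcome is decided by a Gibbs law built from the institution's profit. When selection demotivates, the global minima of $W$ give the long-run states, and its barriers give the mixing time.

The results assume that the effect of selection does not depend on the level, and they take the small-step limit before the large-population limit. Without these conditions the process is generally not reversible, and we do not determine its long-run law.

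## Appendix A

Throughout, $C$ denotes a constant that may change from line to line. It may depend on the model, but not on $N$. When $\xi<0$ we write $\kappa=-\xi$. Distances in $\mathcal K$ use the maximum norm, and $Q_{\mathbf k}(\mathbf y)=\prod_i\pi_{k_{c(i)}}(y_i)$.

### A.1 Useful lemmas

**Proof of Lemma 1.** Among vectors $\mathbf k\in\mathbb R^M$ with $\sum p_ck_c=0$ and $\mu(\mathbf k)=\mu$, the largest value of $\sum p_ck_c\sigma_c$ is $\mu\Delta$. By convex duality, $\lambda g(\Delta)=\sup_{\mu\ge0}(\mu\Delta-G(\mu))$. The objective in (1) therefore equals

$$\inf_{\mathbf k:\ \sum p_ck_c=0}\ \Big[\sum_cp_c\int(y-k_c)\,d_c(y)\,m_c(dy)+G(\mu(\mathbf k))\Big].\tag{7}$$

The bracket is convex and continuous in $\mathbf k$. It is affine and continuous on the convex, weak-star compact set of policies. By Sion's minimax theorem we may maximize over policies first, which gives $\mathsf{Profit}(m)=\inf_{\mathbf k}\phi_{\mathbf k}(m)$.

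It remains to restrict to $\mathcal K$. If $k_c>b$, lower it to $b$ and move negative coordinates toward $0$ to preserve the constraint. No term of $\phi_{\mathbf k}$ increases. If $k_c<a$, raise it to $a$ and move positive coordinates toward $0$. The term of group $c$ falls by $p_c(a-k_c)$, the other integral terms rise by at most that amount in total, and $\mu$ falls. So the infimum is attained on the compact set $\mathcal K$.

At a minimizer $\mathbf k$ and an optimal policy, the bracket in (7) lies between $\mathsf{Profit}(m)$ and $\phi_{\mathbf k}(m)$, which are equal. Hence $(y-k_c)d_c(y)=(y-k_c)_+$ for $m_c$-almost every $y$. ∎

Each $\pi_k$ has a positive density. Lemma 1 therefore shows that $\mathbf k$ is stationary exactly when it minimizes $\mathbf l\mapsto\phi_{\mathbf l}((\pi_{k_c})_c)$ on $\mathcal K$, and that this minimizer is then unique.

**Lemma 2.** *Let $\xi<0$ and $w_{\mathbf k}=e^{-\kappa NW(\mathbf k)}$.*

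1. *We have $w_{\mathbf k}Q_{\mathbf k}(\mathbf y)=Z(0)^{-N}e^{-\kappa N\phi_{\mathbf k}(\mathbf y)}\prod_i\rho(y_i)$. Hence $\nu_N$ is proportional to $u=\max_{\mathbf k\in\mathcal K}w_{\mathbf k}Q_{\mathbf k}$.*
2. *If $\|\mathbf k-\mathbf l\|\le3/N$, then $w_{\mathbf k}\le Cw_{\mathbf l}$ and $Q_{\mathbf k}\le CQ_{\mathbf l}$. Every nonempty $A\subset\mathcal K$ has a $1/N$-net $A_N\subset A$ of size at most $CN^M$, and*
$$\sup_{\mathbf k\in A}w_{\mathbf k}Q_{\mathbf k}\le C\sum_{\mathbf k\in A_N}w_{\mathbf k}Q_{\mathbf k}.\tag{8}$$
3. *Every local minimizer of $W$ on $\mathcal K$ is stationary.*

**Proof.** Differentiation gives $(\log Z)'=-\xi s$, so $Z(k)=Z(0)e^{\kappa L(k)}$. This gives the identity in part 1, and Lemma 1 gives the formula for $\nu_N$. Part 2 holds because $W$ is Lipschitz and $k\mapsto\log\pi_k(y)$ is Lipschitz uniformly in $y$.

For part 3, Jensen's inequality gives

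$$L(l)-L(k)=\frac1\kappa\log\int e^{-\kappa[(y-l)_+-(y-k)_+]}\pi_k(y)\,dy\ \ge\ -\int\big[(y-l)_+-(y-k)_+\big]\pi_k(y)\,dy.$$

Thus $W(\mathbf l)-W(\mathbf k)\le\phi_{\mathbf l}(m)-\phi_{\mathbf k}(m)$ for $m=(\pi_{k_c})$. If $\mathbf k$ is a local minimizer of $W$, it is a local minimizer of the convex function $\mathbf l\mapsto\phi_{\mathbf l}(m)$, and hence a global one. ∎

### A.2 Proof of Theorem 1

We use the following standard facts, which come from Girsanov's theorem and the theory of Dirichlet forms (Fukushima et al., 2011, Section 6.3). Let $U$ be Lipschitz on a flat torus. Then $dX=\nabla U(X)\,dt+\sqrt2\,dB$ has a weak solution that is unique in law. Its transition laws are equivalent to Lebesgue measure. Its semigroup is symmetric in $L^2(e^U)$, with Dirichlet form $\int|\nabla f|^2e^U$. In particular, its only stationary law is proportional to $e^U$.

Let $\varphi$ fold the circle of length $2(b-a)$ onto $I$, with slopes $\pm1$, and apply it coordinatewise. Put

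$$U(\mathbf x)=\sum_i\log\rho(\varphi(x_i))+\xi\,\Pi(\varphi(\mathbf x)).$$

Since $U$ is invariant under the reflection of each coordinate, $\varphi(X)$ is a Markov process. It is the reflected diffusion (4), and it is reversible with unique stationary law (5).

Lift the chain (3) to a chain $X^h$ on the torus by turning an attempted move $\pm h$ into the move $\pm h\varphi'(x_i)$. Suppressed moves become crossings of a fold, and $\varphi(X^h)$ is the original chain. Given the configuration, the increments of the coordinates are independent and bounded by $h$. The $i$th has mean $\frac{h^2}4\big(\varphi'(x_i)(v(y_i)+\xi d_i)+o(1)\big)$ and variance $\frac{h^2}4(2+o(1))$, uniformly in the configuration.

Let $\mathcal D$ be the set of $\mathbf x$ such that no coordinate is at a fold and $\Pi$ is differentiable at $\varphi(\mathbf x)$. This set has full measure. Every maximizer in (2) is a subgradient of $\Pi$, and limits of maximizers are maximizers. Therefore, if $\mathbf x^h\to\mathbf x\in\mathcal D$, the drift of $X^h$ per unit time at $\mathbf x^h$ tends to $\nabla U(\mathbf x)$, whatever the tie-breaking rule.

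Decompose $X^h-X^h_0$ into its accumulated drift $A^h$ and a martingale. The drift is bounded. By the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4), these processes are tight, and each limit has the form $X=X_0+A+\sqrt2B$. Here $B$ is a Brownian motion in the joint filtration, and $A$ is adapted and Lipschitz.

By Girsanov's theorem, $X_t$ has a density for $t>0$. So almost surely $X_t\in\mathcal D$ for almost every $t$. Skorokhod's representation and dominated convergence now give $A_t=\int_0^t\nabla U(X_r)\,dr$, and uniqueness in law identifies the limit.

Finally, start $X^h$ from its stationary law. By compactness these laws have limit points. Each limit point is stationary for $X$, and is therefore proportional to $e^U$. Applying $\varphi$ completes the proof. ∎

### A.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The elements of $\mathcal K^*$ are stationary, by Lemma 2 and the stationarity of $\mathbf 0$. We use the Dvoretzky–Kiefer–Wolfowitz inequality: the empirical distribution function of $n$ independent samples is uniformly within $\varepsilon$ of the true one, except with probability at most $2e^{-2n\varepsilon^2}$.

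Let $\xi\ge0$. Then $\nu_N\propto Q_{\mathbf 0}e^{-\xi N\beta}$, where $\beta=\phi_{\mathbf 0}-\min_{\mathbf k}\phi_{\mathbf k}\ge0$. The quantity $\beta$ is continuous under uniform convergence of the distribution functions, and it vanishes when they coincide. So $\beta\to0$ in probability under $Q_{\mathbf 0}$, and the normalizing constant is $e^{-o(N)}$. Hence $\nu_N\le e^{o(N)}Q_{\mathbf 0}$, and the claim about distribution functions follows.

Let $\xi<0$. Since $\int u\ge e^{-\kappa N\min W}$, inequality (8) gives

$$\nu_N\le C\sum_{\mathbf k\in\mathcal K_N}e^{-\kappa N(W(\mathbf k)-\min W)}Q_{\mathbf k}.$$

Choose $\delta$ so that the distribution functions of $\pi_k$ and $\pi_l$ are within $\varepsilon/2$ whenever $|k-l|\le\delta$. The terms at distance at least $\delta$ from $\mathcal K^*$ have exponentially small total mass. To the other terms we apply the Dvoretzky–Kiefer–Wolfowitz inequality with $\varepsilon/2$.

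It remains to treat the selection rates. Suppose that empirical distribution functions converge uniformly to those of $(\pi_{k_c})$, where $\mathbf k$ is stationary. The functions $\mathbf l\mapsto\phi_{\mathbf l}$ converge uniformly, so their minimizers converge to the unique minimizer $\mathbf k$ of the limit. By Lemma 1, the selection rates converge to $s(k_c)$. Compactness of $\mathcal K^*$ makes this uniform, so it suffices to apply the first claim with a smaller $\varepsilon$. ∎

**Proof of Theorem 3.** For $\xi\ge0$, Theorem 2 shows that no penalty is divisive. Let $\xi<0$, and note that $W(\mathbf 0)=0$.

If $\min W=0$, then (8) gives $\int u\le CN^M$, so $\nu_N\ge Q_{\mathbf 0}/(CN^M)$. The probability that all group means are within $\varepsilon$ of each other is then not exponentially small.

If $\min W<0$, then $\mathbf 0\notin\mathcal K^*$, so each $\mathbf k\in\mathcal K^*$ has two different coordinates. For $k<l$, the ratio $\pi_l/\pi_k$ is non-decreasing and not constant, so $\pi_l$ has the larger mean. Compactness of $\mathcal K^*$ and Theorem 2 show that the penalty is divisive.

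For the remaining claims we use

$$\frac{d}{dt}H(t\mathbf k)=\sum_cp_ck_c\,s(tk_c)\le\mu(\mathbf k),\qquad0\le t\le1.\tag{9}$$

*Part 1.* A larger penalty has a smaller $G$, and hence a smaller $W$. Also, $\min W$ is continuous in $\lambda$. At $\lambda=0$ we have $W=\mu-H\ge0$ by (9). So the divisive values of $\lambda$ form a possibly empty interval $(\lambda_d,\infty)$.

*Part 2.* Here $G(\mu)=(\mu-\lambda)_+$. If $H(\mathbf k)>0$ and $\mu(\mathbf k)\le\lambda$, then $W(\mathbf k)<0$. Conversely, let $W(\mathbf k)<0$ and $t=\min\{1,\lambda/\mu(\mathbf k)\}$. Then $\mu(t\mathbf k)\le\lambda$, and (9) gives $H(t\mathbf k)\ge H(\mathbf k)-(\mu(\mathbf k)-\lambda)_+>0$.

*Part 3.* As $\lambda\to\infty$, $G(\mu)$ decreases to $\Delta^*\mu$. So some $\lambda$ is divisive exactly when $H(\mathbf k)>\Delta^*\mu(\mathbf k)$ for some $\mathbf k$. ∎

### A.4 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** From $1-s=R/Z$ and $(\log Z)'=-\xi s$ we obtain

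$$s'=(1-s)\Big(-\xi s-\frac\rho R\Big)\qquad\text{on }(a,b).$$

This is negative if $\xi\ge0$. If $\xi<0$, let $E$ be exponential with rate $\kappa$, and put $R=1$ and $\rho=0$ to the right of $b$. Since $e^{-\kappa(y-k)_+}=\Pr(y\le k+E)$, we have $Z(k)=\mathbf E\,R(k+E)$. When $\log R$ is concave, $\rho/R$ is non-increasing, and it vanishes beyond $b$. Hence

$$\kappa s(k)=\frac{\mathbf E\,\rho(k+E)}{\mathbf E\,R(k+E)}<\frac{\rho(k)}{R(k)},$$

and again $s$ is strictly decreasing.

Let $\mathbf k$ be stationary and $m=(\pi_{k_c})$. On $[0,1]$, the function $t\mapsto\phi_{t\mathbf k}(m)$ is smallest at $t=1$. Since $G$ is non-decreasing, the left derivative at $1$ gives $\sum p_ck_cs(k_c)\ge0$. Equivalently, $\sum p_ck_c(s(k_c)-s(0))\ge0$. As $s$ is strictly decreasing, this forces $\mathbf k=\mathbf 0$. By Theorem 2, no penalty is divisive.

Conversely, if $\log R$ is not concave, there are $z$ and $r>0$ with $z\pm r\in(a,b)$ and $R(z)^2<R(z-r)R(z+r)$. Since $Z\to R$ pointwise as $\kappa\to\infty$, the same inequality holds for $Z$ when $\kappa$ is large. Subtract $z$ from all qualifications. For two equal groups the inequality says that $H(r,-r)>0$. By Theorem 3, a linear penalty with $\lambda>r/2$ is divisive. ∎

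**Proof of Theorem 5.** On $\mathcal K$ we have $W(\mathbf k)=\sum p_c(\ell-L)(k_c)-\ell(0)$. Start with all coordinates at $k^-$, and move them continuously to $k^+$, one at a time, until $\sum p_ck_c=0$. At that point at most one coordinate lies outside $\{k^-,k^+\}$. Comparing with this vector, every minimizer satisfies

$$\sum_cp_c(\ell-L)(k_c)\le\delta\max_I(\ell-L).$$

Consider the probability measure that puts mass $p_c$ at $k_c$. As $\delta\to0$, every weak limit of such measures is supported on $\{k^-,k^+\}$ and has mean zero. It therefore gives mass $\theta$ to $k^+$ and mass $1-\theta$ to $k^-$. ∎

### A.5 Proof of Theorem 6

Let $T_N$ be the smallest constant such that $\operatorname{Var}_{\nu_N}f\le T_N\int|\nabla f|^2\,d\nu_N$ for all Lipschitz $f$. The semigroup $P_t$ of (4) satisfies $\|P_t-\nu_N\|_{L^2\to L^2}=e^{-t/T_N}$. Since $|\partial_i\log\nu_N|\le C$, the choice $f=y_1$ gives $T_N\ge1/C$.

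**Step 1: reduction to $T_N$.** For $t>t_N$, the symmetric operator $P_t-\nu_N$ has norm at most $1/2$ on $L^\infty$. By duality and interpolation, the same holds on $L^2$. Thus $t_N\ge T_N\log2$.

In the other direction, the Girsanov density of $X$ up to time $1$ has second moment at most $e^{CN}$. The heat kernel of the torus at time $1$ is at most $e^{CN}$, and $\nu_N\ge e^{-CN}$. By Cauchy–Schwarz, $\sup|P_1f|\le e^{CN}\|f\|_{L^2(\nu_N)}$. Hence $t_N\le1+CNT_N$, and it suffices to prove the stated bounds for $T_N$.

**Step 2: upper bound for $\xi<0$.** Put $f_{\mathbf k}=\int fQ_{\mathbf k}$ and $\mathcal E_{\mathbf k}=\int|\nabla f|^2Q_{\mathbf k}$. The densities $\pi_k$ are uniformly bounded above and below, and Poincaré inequalities tensorize. So $\operatorname{Var}_{Q_{\mathbf k}}f\le C\mathcal E_{\mathbf k}$. If $\|\mathbf k-\mathbf l\|\le3/N$, Lemma 2 gives

$$(f_{\mathbf k}-f_{\mathbf l})^2\le\int(f-f_{\mathbf l})^2Q_{\mathbf k}\le C\mathcal E_{\mathbf l}.$$

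Add a minimizer $\mathbf k^*$ of $W$ to the net $\mathcal K_N$. Each $\mathbf k\in\mathcal K_N$ is joined to $\mathbf k^*$ by a path on which $W\le W(\mathbf k)+\Gamma+1/N$. Round this path to the net and erase its loops. We obtain a sequence of distinct net points with steps of length at most $3/N$, and each of its points $\mathbf l$ satisfies $w_{\mathbf k}\le Ce^{\kappa\Gamma N}w_{\mathbf l}$. By Cauchy–Schwarz along the sequence,

$$w_{\mathbf k}\int(f-f_{\mathbf k^*})^2Q_{\mathbf k}\le CN^Me^{\kappa\Gamma N}\sum_{\mathbf l\in\mathcal K_N}w_{\mathbf l}\mathcal E_{\mathbf l}\le CN^{2M}e^{\kappa\Gamma N}\int|\nabla f|^2u.$$

Summing over $\mathbf k$ and using (8) gives $T_N\le CN^{3M}e^{\kappa\Gamma N}$.

**Step 3: lower bound for $\xi<0$.** We may assume that $\Gamma>0$. For large $N$, choose $\mathbf k^1,\mathbf k^2$ such that $\Lambda=\Lambda(\mathbf k^1,\mathbf k^2)$ satisfies $\Lambda-W(\mathbf k^j)\ge\Gamma-1/N>0$ for $j=1,2$.

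Let $A_1$ be the path component of $\{W<\Lambda\}$ that contains $\mathbf k^1$. Let $A_2=\mathcal K\setminus A_1$, which contains $\mathbf k^2$, and let $A_0=\{W\ge\Lambda\}$. Define

$$\psi_j(\mathbf y)=\inf_{\mathbf k\in A_j}N\phi_{\mathbf k}(\mathbf y),\qquad f=\max\{-1,\min\{1,\psi_2-\psi_1\}\},\qquad u_0=\sup_{\mathbf k\in A_0}w_{\mathbf k}Q_{\mathbf k}.$$

Every segment from $A_1$ to $A_2$ meets $A_0$, and $\phi_{\mathbf k}$ is convex in $\mathbf k$. Therefore $\psi_0\le\max\{\psi_1,\psi_2\}$. The partial derivatives of each $\psi_j$ lie in $[0,1]$, so $|\nabla f|^2\le N$. By (8), $\int u_0\le CN^Me^{-\kappa N\Lambda}$.

Where $|f|<1$, we have $\psi_0\le\min\{\psi_1,\psi_2\}+1$, so $u\le e^\kappa u_0$ by part 1 of Lemma 2. Elsewhere $\nabla f=0$ almost everywhere. Thus

$$\int|\nabla f|^2u\le CN^{M+1}e^{-\kappa N\Lambda}.$$

Where $f<1$, we have $\psi_0\le\psi_1+1\le N\phi_{\mathbf k^1}+1$, so $w_{\mathbf k^1}Q_{\mathbf k^1}\le e^\kappa u_0$. Hence $Q_{\mathbf k^1}(f<1)\le CN^Me^{-\kappa\Gamma N}\le\frac12$ for large $N$, and $\int_{\{f=1\}}u\ge w_{\mathbf k^1}/2$. In the same way, $\int_{\{f=-1\}}u\ge w_{\mathbf k^2}/2$. It follows that

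$$\min_{r\in\mathbb R}\int(f-r)^2u\ge\tfrac12e^{-\kappa}e^{-\kappa N(\Lambda-\Gamma)}.$$

Dividing the two estimates gives $T_N\ge e^{\kappa\Gamma N}/(CN^{M+1})$.

This construction also proves the last claim of the theorem. The components of $\{W<\Lambda\}$ that contain $\mathbf k^1$ and $\mathbf k^2$ are distinct and relatively open, and $W=\Lambda$ on their relative boundaries. Each therefore contains a local minimizer of $W$. One of these minimizers is nonzero, and it is stationary by Lemma 2.

**Step 4: upper bound for $\xi\ge0$.** We turn one configuration into another by replacing coordinates in a random order that keeps the selection rates balanced.

Outside a null set, configurations $\mathbf y,\mathbf y'$ have distinct coordinates and unique optimal policies $\mathbf d,\mathbf d'$. By Lemma 1, each policy has at most one fractional entry per group. For a set $S$ of individuals, let $(\mathbf y_S,\mathbf y'_S)$ be the pair obtained by exchanging $y_i$ and $y_i'$ for all $i\in S$.

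Sort the individuals into at most $4M$ nonempty classes according to $(c(i),\lfloor d_i\rfloor,\lfloor d_i'\rfloor)$. Order each class $\alpha$, of size $n_\alpha$, uniformly at random and independently of the others. Give its $r$th member the mark $r/n_\alpha$. List everyone by increasing mark, breaking ties by a fixed order of the classes. Let $S_j$ consist of the first $j$ individuals.

The number $j_\alpha=|S_j\cap\alpha|$ is not random. If $x$ is the mark of the $j$th individual, then $xn_\alpha-1\le j_\alpha\le xn_\alpha$. Summing over the classes shows that $|j-xN|\le4M$. With $t=j/N$, we get

$$|j_\alpha-tn_\alpha|\le4M+1.\tag{10}$$

This has two consequences.

First, $S_j$ is spread out. Let $\eta$ be the binary entropy in nats. We have $e^{n\eta(r/n)}/(n+1)\le\binom nr\le e^{n\eta(r/n)}$, and (10) gives $n_\alpha|\eta(j_\alpha/n_\alpha)-\eta(t)|\le C\log N$. Hence, for every $S$ of size $j$,

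$$\Pr(S_j=S)\le\prod_\alpha\binom{n_\alpha}{j_\alpha}^{-1}\le N^C\binom Nj^{-1}.\tag{11}$$

Second, the exchange loses little profit. Let $S$ be a possible value of $S_j$, and exchange the decisions along with the qualifications. The sum of the two utilities is unchanged. Let $\sigma,\sigma'$ be the rate vectors of $\mathbf d,\mathbf d'$. By (10), the new rate vectors are within $C/N$ of $(1-t)\sigma+t\sigma'$ and $t\sigma+(1-t)\sigma'$. Changing the decisions by a total of at most $C$ makes them equal to these vectors, and costs at most $C$ in utility. The penalty is convex in the rate vector, so the sum of the two penalties is then no larger than it was originally. Thus

$$\Pi(\mathbf y_S)+\Pi(\mathbf y'_S)\ge\Pi(\mathbf y)+\Pi(\mathbf y')-C.$$

Since $\xi\ge0$, this gives

$$\nu_N(\mathbf y)\nu_N(\mathbf y')\le C\,\nu_N(\mathbf y_S)\nu_N(\mathbf y'_S).\tag{12}$$

Now let $\Phi(\mathbf y,\mathbf y')=\sum_i\big(f(\mathbf y)-f(\mathbf y_{\{i\}})\big)^2$. Telescoping and Cauchy–Schwarz give

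$$\big(f(\mathbf y)-f(\mathbf y')\big)^2\le N\sum_{j=0}^{N-1}\Phi(\mathbf y_{S_j},\mathbf y'_{S_j}).$$

Average over the random order, integrate against $\nu_N\otimes\nu_N$, and apply (11) and (12). For each fixed $S$ the exchange preserves Lebesgue measure, and there are $\binom Nj$ sets of size $j$. We obtain

$$2\operatorname{Var}_{\nu_N}f\le N^C\iint\Phi\,d\nu_N\,d\nu_N.$$

The $i$th term of $\Phi$ is at most $(b-a)\int_I(\partial_if)^2\,dy_i$. Changing one coordinate changes $\nu_N$ by at most a constant factor. So the last double integral is at most $C\int|\nabla f|^2\,d\nu_N$, and $T_N\le N^C$. ∎

### A.6 The density in the example

Let $s$ be the polynomial (6), let $L(y)=\int_0^ys$, and define

$$\tilde\rho=\big(s(1-s)-s'\big)e^{L}.$$

We have $s'(k)=-\frac1{16}(30k^2-1)(3k^2-1)\le\frac{81}{640}$. For $k^2\le\frac13$ we have $|s-\frac12|\le\frac18$, so $s(1-s)\ge\frac{15}{64}>s'$. For $k^2>\frac13$ we have $s'<0$, and $0\le s\le1$ because $s(-1)=1$ and $s(1)=0$. Hence $\tilde\rho>0$ on $I$.

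Direct differentiation gives $\big((1-s)e^L\big)'=\tilde\rho$ and $\big(se^{L-y}\big)'=-\tilde\rho e^{-y}$. Therefore

$$\int_{-1}^k\tilde\rho(y)\,dy=(1-s(k))e^{L(k)},\qquad\int_k^1\tilde\rho(y)e^{-(y-k)}\,dy=s(k)e^{L(k)}.$$

So, for $\rho\propto\tilde\rho$ and $\xi=-1$, the long-run selection rate at threshold $k$ is $s(k)$. ∎
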